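\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-1}

\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\EXC}{{\rm EXC}}
\newcommand{\QCC}{\bar Q_{CC}}
\newcommand{\CCC}{\bar C_{CC}}
\newcommand{\QIC}{\bar Q_{IC}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Vanishing quantum information with nearly maximal communication\\ in the zero-error exclusion game}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the exclusion game, Alice sends one message about an $n$-bit string, and Bob must name a pattern that the string does not have on $m$ given positions. Liu \emph{et al.} [Phys.\ Rev.\ A \textbf{93}, 012347 (2016)] proved that zero-error strategies need $\Omega(\log n)$ qubits for strongly sublinear $m$, and asked whether this is tight. We show that, without shared entanglement, they need at least $n-\log_2\sum_{i<m}\binom ni$ qubits for every $1\le m\le n$. A classical strategy matches this to within $\log_2 n+1$ bits. Hence there are zero-error games whose quantum information complexity tends to zero while their quantum communication complexity is $(1-o(1))n$. The same lower bound holds for classical messages assisted by finite-dimensional entanglement. We then allow error $2^{-m-t}$, with $t\ge1$, with $m\le\alpha n$ for a constant $\alpha<1/2$, and without entanglement. One bit suffices if $t\le m^2/(2n)-1$. If $t\ge36m^2/n$, the quantum communication complexity is $\min\{n,\,t+n/m^2\}$ up to factors of $\log n$.
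\end{abstract}

\maketitle

\section{Introduction}

Communication complexity \cite{yao} measures how long the messages must be when separated players solve a problem together. Information complexity measures how much those messages must disclose about the inputs. A short message cannot disclose much. How badly the converse fails determines how far protocols can be compressed.

The exclusion game of Perry, Jain and Oppenheim (PJO) \cite{pjo} is a test case for this question in the quantum setting. Alice holds an $n$-bit string $x$, and Bob holds a set $y$ of $m$ positions. After one message from Alice, Bob has to output any $m$-bit string other than the restriction of $x$ to $y$. We write $\EXC_{n,m,\gamma}$ for the game in which he may fail with probability $\gamma$. A blind guess fails with probability $2^{-m}$, so only smaller errors are of interest. PJO gave a zero-error strategy whose information cost tends to zero when $m\in\omega(\sqrt{n\log n})$. Its message nevertheless occupies $n$ qubits.

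Liu, Perry, Zhu, Koh and Aaronson \cite{liu} showed that the message length must diverge. Their main theorem is a lower bound of $\Omega(\log n)$ qubits for strongly sublinear $m$. It gives an $o(1)$ versus $\omega(1)$ gap between information and communication, which they named doubly infinite. They extended the bound to $\gamma\le(n+1)^{-m}$, and at $\gamma=(n+1)^{-m}$ they shortened the PJO message polynomially. Their lower bound replaces a quantum message by a list of its amplitudes, which loses an exponential. They asked whether $\Omega(\log n)$ is tight. Like PJO, they also asked whether the quantum advantage in communication can be superexponential when $m$ is close to linear in $n$.

In this paper we answer both questions in the negative. Theorem~\ref{main} determines the zero-error quantum communication complexity, for all $n$ and $m$, to within an additive $\log n+1$. It equals the classical complexity to the same accuracy. For $m\in o(n)$ it is $(1-o(1))n$, so Alice can do essentially no better than to send her whole input, even in games where she needs to reveal almost nothing about it. Finite-dimensional entanglement does not shorten a zero-error classical message beyond the same additive term (Theorem~\ref{ent}).

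We next consider error $\gamma=2^{-m-t}$ with $t\ge1$, for $m\le\alpha n$ with $\alpha<1/2$ and without entanglement. The doubly infinite gap survives when $t\ge36m^2/n$, and it disappears when $t\le m^2/(2n)-1$ (Theorem~\ref{error}). In the first range we determine the complexity up to logarithmic factors, and in several regimes up to a constant factor (Theorem~\ref{tight}). In that range the quantum advantage in communication is at most cubic, up to logarithms, and a cubic advantage occurs. Table~\ref{tab} compares some of these bounds with the earlier ones.

To our knowledge, the lower bounds of Ref.~\cite{liu} have remained the best for this game. Later work has treated other exclusion tasks \cite{hb,bae,roy}. The closest in method is that of Roy \cite{roy}, who uses Fourier weights to prove a logarithmic lower bound for an exclusion version of hidden matching. Our main tool is an extension to quantum measurements of the Sauer--Shelah lemma \cite{sauer}, in the form due to Pajor \cite{pajor}. Its proof adapts the linear-algebraic argument of Frankl and Pach \cite{fp}. For nonzero error we use an approximate, vector-valued version of the degree reduction in Smolensky's proof of the same lemma \cite{smol}. The new ingredient is that the completeness relation of Bob's measurement supplies the identity needed to lower degrees, whether or not his measurements commute. Our upper bounds analyze known strategies, which we credit where they appear.

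\begin{table}[h]
\caption{Bounds on the quantum communication complexity of $\EXC_{n,m,\gamma}$. Here $0<\alpha<1/2$, $1/2<a<1$ and $\delta>0$ are constants, and $h$ is the binary entropy.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{lll}
Regime & Refs.~\cite{pjo,liu} & This paper\\
\hline
$\gamma=0$, $m$ strongly sublinear & $\Omega(\log n)$ and at most $n$ & $(1-o(1))n$\\
$\gamma=0$, $m=\lfloor\alpha n\rfloor$ & at most $n$ & $(1-h(\alpha)+o(1))n$\\
$\gamma=(n+1)^{-m}$, $m\in\Theta(n^a)$ & $\Omega(\log n)$ and $O(m^{1+\delta})$ & $\Theta(m\log n)$
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Complexities of one-way tasks}

Every protocol in this paper consists of a single message from Alice to Bob. In a quantum protocol of cost $q$, Alice sends a state of dimension $d=2^q$ that depends on her input. Bob then applies a positive-operator valued measure (POVM) that depends on his input. In a classical protocol of cost $c$, the message is a string of $c$ bits. The players may share randomness. They share no entanglement, except in Theorem~\ref{ent}.

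Following Ref.~\cite{liu}, we write $\QCC$ and $\CCC$ for the least cost of a quantum and a classical protocol that meets the error requirement. The information cost of a protocol is the supremum of $I(X:M|Y)$ over input distributions, where $M$ consists of the message and the shared randomness. Its infimum over quantum protocols is $\QIC$. We omit the argument $\EXC_{n,m,\gamma}$ when it is clear.

Logarithms are to base two, $h$ is the binary entropy, and $B(n,k)=\sum_{i=0}^k\binom ni$. We use the standard estimates
\begin{equation}\label{binom}
\frac{2^{nh(k/n)}}{n+1}\le\binom nk\le B(n,k)\le2^{nh(k/n)}\quad(k\le n/2),
\qquad
B(n,k)\le\Big(\frac{en}{k}\Big)^k\quad(1\le k\le n).
\end{equation}
Implied constants may depend on parameters that are declared fixed.

\section{Exclusion game}

We write bits as signs. Alice receives $x\in\{\pm1\}^n$, and Bob receives $y\subseteq[n]$ with $|y|=m\ge1$. Bob outputs $z\in\{\pm1\}^y$, and he errs if $z$ equals the restriction $x_y$. The error of a protocol is averaged over independent uniform $x$ and $y$, so our lower bounds also hold for worst-case error. Conversely, a shared random permutation and sign mask make the error the same on all inputs.

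For $S\subseteq[n]$, let $\chi_S(x)=\prod_{i\in S}x_i$. A function $f$ on the cube, with scalar, vector or matrix values, has Fourier coefficients $\hat f(S)=\E_x[\chi_S(x)f(x)]$. Two parameters will recur:
\begin{equation}
L=n-\log B(n,m-1),\qquad \lambda=\frac{n}{m^2}.
\end{equation}

We recall the PJO strategy \cite{pjo}, which uses the measurement of Pusey, Barrett and Rudolph \cite{pbr,bjop}. Label the computational basis by subsets of $[n]$. Put $\mu=2^{1/m}-1$, so that $\mu\le1/m$. Alice sends the normalization of the product vector
\begin{equation}\label{pjostate}
\ket{\Phi(x)}=\sum_{S\subseteq[n]}\mu^{|S|}\chi_S(x)\ket S .
\end{equation}
Bob measures the qubits in $y$ in the orthonormal basis
\begin{equation}\label{pjomeas}
\ket{\zeta(z)}=2^{-m/2}\Big(\ket\emptyset-\sum_{\emptyset\ne U\subseteq y}\chi_U(z)\ket U\Big).
\end{equation}
The outcome $x_y$ never occurs, because $\sum_{j\ge1}\binom mj\mu^j=1$. Under any input distribution, the entropy of the message is at most that of its diagonal, which is $nh(\mu^2/(1+\mu^2))$. This gives the known bound \cite{pjo,liu}
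\begin{equation}\label{info}
\QIC(\EXC_{n,m,\gamma})\in O(nm^{-2}\log m)\qquad(m\ge2,\ \gamma\ge0).
\end{equation}

Our classical strategies use the usual random construction of covering codes \cite{cover}. For any nonempty $\mathcal B\subseteq\{\pm1\}^n$, the cube can be covered by $2^c$ translates of $\mathcal B$, where
\begin{equation}\label{covering}
c=\big\lceil n-\log|\mathcal B|+\log n\big\rceil .
\end{equation}
Indeed, $2^c$ independent random translates all miss a given point with probability $(1-2^{-n}|\mathcal B|)^{2^c}\le e^{-n}<2^{-n}$.

For the lower bounds we put a quantum protocol into a normal form. The error is linear in the distribution of the shared randomness and in each message state. We may therefore fix the randomness and take each message to be a unit vector $\psi(x)\in\mathbb C^d$, without increasing the error. Let $\{P^y_z\}_z$ be Bob's POVM on input $y$. The sum $\sum_{U\subseteq y}\chi_U(x)\chi_U(z)$ equals $2^{|y|}$ if $z=x_y$ and vanishes otherwise. Hence
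\begin{equation}\label{F}
F_y(x):=2^{|y|}P^y_{x_y}=\sum_{U\subseteq y}\chi_U(x)A^y_U,
\qquad A^y_U:=\sum_z\chi_U(z)P^y_z .
\end{equation}
The $P^y_z$ are positive and sum to the identity, so
\begin{equation}\label{A}
A^y_\emptyset=I,\qquad\|A^y_U\|\le1,
\end{equation}
where $\|\cdot\|$ is the operator norm.

\section{Zero-error quantum communication complexity}

A zero-error message for $x$ must be annihilated by every operator $P^y_{x_y}$. The following lemma limits the total dimension of the spaces available for such messages. For $d=1$ it is the Sauer--Shelah--Pajor lemma.

\begin{lem}\label{sauer}
Let $\mathcal Y$ be a family of subsets of $[n]$. For each $y\in\mathcal Y$, let $\{P^y_z\}_{z\in\{\pm1\}^y}$ be a POVM on $\mathbb C^d$. Put $K_x=\bigcap_{y\in\mathcal Y}\ker P^y_{x_y}$, and let $\mathcal I$ be the family of subsets of $[n]$ that contain no member of $\mathcal Y$. Then
\begin{equation}
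\sum_{x\in\{\pm1\}^n}\dim K_x\le d\,|\mathcal I| .
\end{equation}
\end{lem}

\begin{proof}
The functions $f:\{\pm1\}^n\to\mathbb C^d$ with $f(x)\in K_x$ for all $x$ form a vector space of dimension $\sum_x\dim K_x$. It suffices to show that the linear map $f\mapsto(\hat f(S))_{S\in\mathcal I}$ is injective on this space.

Let $f\ne0$ belong to the space, and let $S$ be minimal under inclusion among the sets with $\hat f(S)\ne0$. Suppose that $S$ contains some $y\in\mathcal Y$. We have $F_y(x)f(x)=0$ for every $x$. Also $\chi_S\chi_U=\chi_{S\setminus U}$ for $U\subseteq y$. Equation~\eqref{F} therefore gives
\begin{equation}
0=\E_x\big[\chi_S(x)F_y(x)f(x)\big]=\sum_{U\subseteq y}A^y_U\,\hat f(S\setminus U)=\hat f(S).
\end{equation}
The last step uses the minimality of $S$ and $A^y_\emptyset=I$. This is a contradiction. Hence $S\in\mathcal I$, and the image of $f$ is nonzero.
\end{proof}

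Our main result follows.

\begin{thm}\label{main}
For all $1\le m\le n$, with $L=n-\log\sum_{i=0}^{m-1}\binom ni$,
\begin{equation}
L\le\QCC(\EXC_{n,m,0})\le\CCC(\EXC_{n,m,0})\le\lceil L+\log n\rceil .
\end{equation}
\end{thm}

\begin{proof}
In a zero-error protocol, $\bra{\psi(x)}P^y_{x_y}\ket{\psi(x)}=0$ for all $x$ and $y$. By positivity, $P^y_{x_y}\psi(x)=0$. Apply Lemma~\ref{sauer} with $\mathcal Y$ the family of all $m$-sets. Every $K_x$ is nonzero, and $|\mathcal I|=B(n,m-1)$. Thus $2^n\le dB(n,m-1)$, which is the first inequality.

The second inequality holds because a classical message is a special quantum message. For the third, apply Eq.~\eqref{covering} to a Hamming ball of radius $m-1$. Alice names a center $x'$ within distance $m-1$ of $x$, and Bob outputs $-x'_y$. The strings $x$ and $x'$ agree in at least one position of $y$, so his answer differs from $x_y$.
\end{proof}

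The lower bound is attained exactly whenever a perfect code of radius $m-1$ exists, as for $m=2$ and $n=2^r-1$. For $m=1$ it is the zero-error case of Nayak's bound on random access codes \cite{nayak}. Equations~\eqref{binom} and \eqref{info} turn the theorem into the following gaps.

\begin{cor}\label{gaps}
For $\EXC_{n,m,0}$:
\begin{itemize}
\item If $m\in o(n)$, then $\QCC=(1-o(1))n$. If also $m\in\omega(\sqrt{n\log n})$, then $\QIC\to0$.
\item If $m=\lfloor\alpha n\rfloor$ with $0<\alpha<1/2$ fixed, then $\QCC=(1-h(\alpha)+o(1))n$ and $\QIC\in O(n^{-1}\log n)$.
\item For every $m$, $\CCC-\QCC<\log n+1$.
\end{itemize}
\end{cor}

Lemma~\ref{sauer} allows subspaces of any dimension and any family $\mathcal Y$. The first freedom handles entanglement, and the second handles several games played at once.

\begin{thm}\label{ent}
Suppose that Alice and Bob must win $N\ge1$ instances of $\EXC_{n,m,0}$ with one joint message.
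\begin{enumerate}
\item[(a)] Without entanglement, they need at least $NL$ qubits, and $\lceil NL+\log(nN)\rceil$ classical bits suffice.
\item[(b)] With any finite-dimensional shared state, they need at least $NL$ bits if the message is classical, and at least $NL/2$ qubits if it is quantum.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:ent}. By part (a), the zero-error cost per instance tends to exactly $L$ as $N\to\infty$, for both quantum and classical messages. Part (b) bears on a second result of PJO \cite{pjo}. For $m=\alpha n$, they showed that finite-dimensional entanglement reduces the message to $O(1)$ bits if Alice may abort with a fixed positive probability. For $\alpha<1/2$, forbidding aborts raises this cost to $\Omega(n)$.

\section{Robustness against error}

We now write $\gamma=2^{-m-t}$, so that $t$ measures the improvement over blind guessing. An empty message gives error exactly $2^{-m}$, and hence $\QCC\ge1$ whenever $t>0$. The complexity changes character when $t$ is of order $m^2/n$.

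\begin{thm}\label{error}
Fix $0<\alpha<1/2$. Let $m\le\alpha n$ and $\gamma=2^{-m-t}$ with $t\ge1$.
\begin{enumerate}
\item[(a)] If $t\le m^2/(2n)-1$, then $\QCC=\CCC=1$.
\item[(b)] If $t\ge36m^2/n$, then
\begin{equation}
\QCC\in\Omega\Big(\min\Big\{n,\ \frac t{\log n}+\frac n{m^2}\Big\}\Big).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}[Outline]
The complete proof is in Appendices~\ref{app:lemmas} and \ref{app:error}. Part (a) is a tail estimate for the majority strategy of PJO, which is described in Ref.~\cite{liu}.

For part (b), small error means that $F_y\psi$ is small on average. For $y\subseteq S$, Eqs.~\eqref{F} and \eqref{A} then express $\chi_S\psi$ approximately through the functions $\chi_T\psi$ with $T\subsetneq S$. Each reduction of the degree by one magnifies the approximation error by a factor $O(m)$. We can therefore afford about $t/\log m$ reductions, from some degree $k$ to a lower degree $\ell$. Counting dimensions gives $d\ge\binom nk/(2B(n,\ell))$. The condition on $t$ comes from a third-moment estimate that controls the initial error. The term $n/m^2$ is a direct consequence of an inequality of Ben-Aroya, Regev and de Wolf \cite{brw}.
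\end{proof}

Together with Eq.~\eqref{info}, this locates the end of the doubly infinite gap up to a constant factor in $t$.

\begin{cor}\label{gaperror}
Fix $0<\alpha<1/2$, and let $m\le\alpha n$ with $m\in\omega(\sqrt{n\log n})$. If $\gamma\le2^{-m-36m^2/n}$, then $\QIC\to0$ and $\QCC\to\infty$. If $\gamma\ge2^{1-m-m^2/(2n)}$, then $\QCC\le1$.
\end{cor}

For $\gamma\le(n+1)^{-m}$, the range treated in Ref.~\cite{liu}, Theorem~\ref{error} gives $\QCC\in\Omega(m+n/m^2)$. This is $\Omega(n^{1/3})$ for every $m\le\alpha n$. An appendix of Ref.~\cite{liu} also conjectures that $O(1)$ bits achieve $t=1$ whenever $m$ grows polynomially in $n$. Part (b) rules this out for $m\in\Theta(n^a)$ with $a<1/2$.

\section{Compressing quantum communication}

Liu \emph{et al.} \cite{liu} compress the PJO message by discarding the terms with $|S|>k$ in Eq.~\eqref{pjostate}. We use their protocol with a sharper analysis, which retains the factor $2^{-m}$ in the error.

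\begin{lem}\label{trunc}
For $1\le k\le n$, the truncated PJO strategy uses $\lceil\log B(n,k)\rceil$ qubits. On every input, its error is at most
\begin{equation}
\min\Big\{2^{-m}\Big(\frac{e(1+\lambda)}k\Big)^k,\ \ 2^nm^{-2k}\Big\}.
\end{equation}
\end{lem}

The proof is in Appendix~\ref{app:lemmas}. Our lower bounds show that this protocol is close to optimal.

\begin{thm}\label{tight}
Fix $0<\alpha<1/2$, $0<\epsilon<1$ and $\kappa>0$, and write $\gamma=2^{-m-t}$. As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] If $t\ge1$, then $\QCC\in O(\min\{n,(t+n/m^2)\log n\})$. Thus Theorem~\ref{error}(b) is tight up to a factor $O(\log^2n)$.
\item[(b)] If $m\le n^{1-\epsilon}$ and $t\ge n^\epsilon\max\{m^2/n,\,n/m^2\}$, then $\QCC\in\Theta(w\log(2n/w))$, where $w=\min\{n,t/\log n\}$. In particular, $\QCC\in\Theta(t)$ if also $t\le n^{1-\epsilon}$.
\item[(c)] If $n^{1/3+\epsilon}\le m\le\alpha n$ and $\gamma=(n+1)^{-m}$, then $\QCC\in\Theta(m\log(n/m))$.
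\item[(d)] If $m\to\infty$, $m\in o(n)$ and $\gamma=m^{-2\kappa n}$, then $\QCC=\big(h(\min\{\kappa,1/2\})+o(1)\big)n$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:tight}. Part (c) closes the gap between $\Omega(\log n)$ and $O(m^{1+\delta})$ left in Ref.~\cite{liu}. In the regime of part (d), the zero-error value $(1-o(1))n$ persists exactly when $\kappa\ge1/2$. We can also compare quantum and classical messages.

\begin{cor}\label{cubic}
Under the hypotheses of Theorem~\ref{error}(b), $\CCC\in O\big((\QCC)^3\log^2n\big)$. The exponent $3$ is optimal: for $m=\lceil n^{1/3}\rceil$ and $\gamma=(n+1)^{-m}$, we have $\QCC\in O(n^{1/3}\log^2n)$ and $\CCC=(1-o(1))n$.
\end{cor}

The proof is in Appendix~\ref{app:cubic}.

\section{Concluding remarks}

At zero error, quantum messages save fewer than $\log n+1$ bits in any exclusion game. The large advantage found by PJO therefore concerns information alone, and vanishing information can coexist with a communication complexity of $(1-o(1))n$. A substantial saving in message length appears only when some error is tolerated.

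Several questions remain. Our bounds do not determine the complexity for $m^2/(2n)-1<t<36m^2/n$, and it would be interesting to know whether the transition there occurs at a sharp constant. Outside the regimes of Theorem~\ref{tight}(b)--(d), logarithmic factors separate our upper and lower bounds for nonzero error. Finally, the proof of Theorem~\ref{ent}(b) counts ranks, so it does not cover infinite-dimensional entanglement.

\appendix

\section{Lemmas for Theorems \ref{error} and \ref{tight}}\label{app:lemmas}

Fix a protocol in normal form, with dimension $d=2^q$ and error at most $\gamma=2^{-m-t}$. For a scalar or vector-valued function on the cube, write $\|f\|_2^2=\E_x\|f(x)\|^2$.

For a set $S$ of size $s\ge m$, let $F_S$ be the average of $F_y$ over the $m$-subsets $y$ of $S$. Then $0\le F_S(x)\le2^mI$. A given $j$-subset of $S$ lies in a random such $y$ with probability $\binom mj/\binom sj$. Equations~\eqref{F} and \eqref{A} therefore give
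\begin{equation}\label{FS}
F_S=\sum_{U\subseteq S}\chi_UA^S_U,\qquad A^S_\emptyset=I,\qquad
\|A^S_U\|\le\binom m{|U|}\Big/\binom s{|U|}\le\Big(\frac ms\Big)^{|U|}.
\end{equation}
A random $m$-subset of a random $s$-set is uniformly distributed, so
\begin{equation}\label{first}
\E_{|S|=s}\,\E_x\bra{\psi(x)}F_S(x)\ket{\psi(x)}\le2^m\gamma=2^{-t}.
\end{equation}
Let $F_S\psi$ denote the function $x\mapsto F_S(x)\psi(x)$, and put $\eta_s=\E_{|S|=s}\|F_S\psi\|_2$.

\begin{lem}\label{residual}
For $m\le s\le n$, we have $\eta_s\le2^m\sqrt\gamma$ and $\eta_s\le\big(2^{-t}\,d\,e^{3m^2/s}\big)^{1/4}$.
\end{lem}

\begin{proof}
Let $M_p=\E_{|S|=s}\E_x\bra{\psi(x)}F_S(x)^p\ket{\psi(x)}$. Then $\eta_s^2\le M_2$. Since $F_S^2\le2^mF_S$, Eq.~\eqref{first} gives $M_2\le4^m\gamma$. This is the first bound.

By the spectral theorem, the $M_p$ are the moments of a nonnegative random variable. The Cauchy--Schwarz inequality gives $M_2^2\le M_1M_3\le2^{-t}M_3$. To bound $M_3$, use $\bra\psi F_S^3\ket\psi\le\Tr F_S^3$ and expand by Eq.~\eqref{FS}. A triple $(U_1,U_2,U_3)$ survives the average over $x$ only if each element of $S$ lies in none or exactly two of the three sets. For an element that lies in two, there are three choices of the pair. Each surviving triple contributes at most $d(m/s)^{|U_1|+|U_2|+|U_3|}$ in absolute value. Thus
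\begin{equation}
\E_x\Tr F_S(x)^3\le d\Big(1+\frac{3m^2}{s^2}\Big)^s\le d\,e^{3m^2/s}.
\end{equation}
It follows that $\eta_s^4\le M_2^2\le2^{-t}de^{3m^2/s}$.
\end{proof}

\begin{lem}\label{reduce}
Let $\ell$ and $k$ be integers with $m-1\le\ell<k\le n$. Suppose that $\eta_s\le\eta$ for all $\ell<s\le k$, and that $\eta\,(3m)^{k-\ell}\le1/2$. Then
\begin{equation}
d\ge\frac{\binom nk}{2B(n,\ell)} .
\end{equation}
\end{lem}

\begin{proof}
Let $\psi_1,\dots,\psi_d$ be the coordinate functions of $\psi$. Define the space of scalar functions
\begin{equation}
W={\rm span}\{\chi_T\psi_i:\ |T|\le\ell,\ 1\le i\le d\},\qquad\dim W\le dB(n,\ell).
\end{equation}
Let $R$ be the orthogonal projection onto $W^\perp$. We apply $R$ to vector-valued functions one coordinate at a time. It then commutes with multiplication by any constant $d\times d$ matrix. Put
\begin{equation}
a_s=\E_{|S|=s}\|R(\chi_S\psi)\|_2 .
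\end{equation}
By the definition of $W$, $a_s=0$ for $s\le\ell$.

Let $\ell<s\le k$ and $|S|=s$. Equation~\eqref{FS} gives the identity
\begin{equation}
\chi_S\psi=\chi_SF_S\psi-\sum_{\emptyset\ne U\subseteq S}A^S_U\,\chi_{S\setminus U}\psi .
\end{equation}
Applying $R$ and the triangle inequality, we get
\begin{equation}
\|R(\chi_S\psi)\|_2\le\|F_S\psi\|_2+\sum_{j=1}^m\binom mj\,\E_{U\subseteq S,\,|U|=j}\|R(\chi_{S\setminus U}\psi)\|_2 .
\end{equation}
For uniform $S$ and $U$, the set $S\setminus U$ is uniform of size $s-j$. Hence
\begin{equation}
a_s\le\eta+\sum_{j=1}^m\binom mja_{s-j}.
\end{equation}

We claim that $a_s\le\eta(3m)^{s-\ell}$ for all $0\le s\le k$. This is clear for $s\le\ell$. For $s>\ell$, induction gives
\begin{equation}
a_s\le\eta(3m)^{s-\ell}\Big[\frac13+\Big(1+\frac1{3m}\Big)^m-1\Big]\le\eta(3m)^{s-\ell},
\end{equation}
because $e^{1/3}-1<2/3$. In particular, $a_k\le1/2$.

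Each $\chi_S\psi$ has norm one, so
\begin{equation}
\|(1-R)(\chi_S\psi)\|_2^2=1-\|R(\chi_S\psi)\|_2^2\ge1-\|R(\chi_S\psi)\|_2 .
\end{equation}
Let $\{g_b\}$ be an orthonormal basis of $W$. Summing over $|S|=k$, we obtain
\begin{equation}
\frac12\binom nk\le\sum_b\sum_{i=1}^d\sum_{|S|=k}\big|\E_x[\overline{g_b}\,\psi_i\,\chi_S]\big|^2
\le\sum_b\sum_{i=1}^d\E_x\big[|g_b|^2|\psi_i|^2\big]=\dim W .
\end{equation}
The second step is Bessel's inequality for the characters. The last step uses $\sum_i|\psi_i(x)|^2=1$. Since $\dim W\le dB(n,\ell)$, the lemma follows.
\end{proof}

The next lemma combines the previous two in the form that we use most often.

\begin{lem}\label{combined}
Fix $0<\beta<1/2$, and let $t\ge1$. Suppose that real numbers $u$ and $v$ satisfy
\begin{equation}
u\ge\max\Big\{m,\frac{9m^2}t\Big\},\qquad4\le v\le\frac t{32\log n},\qquad u+v\le\beta n .
\end{equation}
Then $q\in\Omega\big(\min\{t,\ v\log\frac n{u+v}\}\big)$.
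\end{lem}

\begin{proof}
We may assume that $q\le t/4$. Put $\ell=\lfloor u\rfloor$, $r=\lfloor v\rfloor-1$ and $k=\ell+r$. Then $\ell\ge m$, $r\ge v/2$ and $k\le u+v$.

Every integer $s>\ell$ exceeds $9m^2/t$, so $e^{3m^2/s}\le e^{t/3}\le2^{t/2}$. Lemma~\ref{residual} then gives
\begin{equation}
\eta_s\le\big(2^{-t}\,2^{t/4}\,2^{t/2}\big)^{1/4}=2^{-t/16}.
\end{equation}
Since $3m\le n^2$, we also have $(3m)^r\le(3m)^v/3\le2^{t/16}/3$. Lemma~\ref{reduce} therefore applies with $\eta=2^{-t/16}$.

For $1\le i\le k$, the ratio $\binom ni/\binom n{i-1}$ is at least $n/k-1$, which is at least $(1-\beta)/\beta$. Hence $\binom nk\ge(n/k-1)^r\binom n\ell$. Summing a geometric series gives $B(n,\ell)\le\frac{1-\beta}{1-2\beta}\binom n\ell$. Thus
\begin{equation}
q+1+\log\frac{1-\beta}{1-2\beta}\ \ge\ \frac v2\log\Big(\frac n{u+v}-1\Big).
\end{equation}
The left side is $O(q)$, because $q\ge1$. The right side is $\Omega(v\log\frac n{u+v})$, because $n/(u+v)\ge1/\beta>2$.
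\end{proof}

\begin{lem}\label{rac}
If $t\ge1$, then $q\ge\lambda/17$.
\end{lem}

\begin{proof}
We use Lemma~6 of Ref.~\cite{brw}. It states that any map $\rho$ from the cube to $q$-qubit density matrices satisfies
\begin{equation}
\sum_{U\subseteq[n]}\delta^{|U|}\|\hat\rho(U)\|_{\rm tr}^2\le2^{2\delta q}\qquad(0\le\delta\le1),
\end{equation}
where $\|\cdot\|_{\rm tr}$ is the sum of the singular values. Take $\rho(x)=\ket{\psi(x)}\bra{\psi(x)}$ and $\delta=1/q$. Equations~\eqref{FS} and \eqref{first} with $S=[n]$ give
\begin{equation}
1+\sum_{U\ne\emptyset}\Tr\big[A^{[n]}_U\hat\rho(U)\big]\le\frac12 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}
\frac12\le\sum_{U\ne\emptyset}\Big(\frac mn\Big)^{|U|}\|\hat\rho(U)\|_{\rm tr}
\le2\Big[\Big(1+\frac{qm^2}{n^2}\Big)^n-1\Big]^{1/2}\le2\sqrt{e^{q/\lambda}-1}.
\end{equation}
Therefore $q\ge\lambda\ln(17/16)\ge\lambda/17$.
\end{proof}

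\begin{proof}[Proof of Lemma~\ref{trunc}]
Let $\ket{\Phi_k(x)}$ be the part of Eq.~\eqref{pjostate} with $|S|\le k$. Alice sends its normalization, which lies in a fixed space of dimension $B(n,k)$. Bob embeds this space into $n$ qubits and measures as in Eq.~\eqref{pjomeas}. Since $\|\Phi_k(x)\|\ge1$, the error is at most the squared norm of $(\bra{\zeta(x_y)}\otimes I)\ket{\Phi_k(x)}$.

Consider the component of this vector along $\ket T$, where $T\subseteq[n]\setminus y$ and $|T|=i$. It vanishes if $i>k$. Otherwise its modulus is
\begin{equation}
2^{-m/2}\mu^i\Big|1-\sum_{j=1}^{k-i}\binom mj\mu^j\Big|
=2^{-m/2}\mu^i\sum_{j>k-i}\binom mj\mu^j\le\frac{2^{-m/2}\mu^i}{(k-i)!}.
\end{equation}
For $i=k$, the last sum equals one. For $i<k$, we used $\binom mj\mu^j\le1/j!$ and the bound $\sum_{j>p}1/j!\le1/p!$ for $p\ge1$. Since $\binom{n-m}i\mu^{2i}\le\lambda^i/i!$, the error is at most
\begin{equation}
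2^{-m}\sum_{i=0}^k\frac{\lambda^i}{i!\,[(k-i)!]^2}\le2^{-m}\frac{(1+\lambda)^k}{k!}\le2^{-m}\Big(\frac{e(1+\lambda)}k\Big)^k .
\end{equation}

For the other bound, recall that $\bra{\zeta(x_y)}\otimes I$ annihilates $\ket{\Phi(x)}$. The error is therefore at most $\|\Phi(x)-\Phi_k(x)\|^2=\sum_{i>k}\binom ni\mu^{2i}\le2^nm^{-2k}$.
\end{proof}

\section{Detailed proof of Theorem \ref{ent}}\label{app:ent}

Regard Alice's input as a string $x\in\{\pm1\}^{nN}$ made of $N$ blocks. Let $\mathcal Y$ consist of the $m$-sets that lie inside a single block. A set contains no member of $\mathcal Y$ exactly when it meets each block in fewer than $m$ positions. Hence
\begin{equation}
|\mathcal I|=B(n,m-1)^N=2^{nN-NL}.
\end{equation}
Fix a value of the shared randomness for which the error is zero. For each $y\in\mathcal Y$, choose arbitrary questions for the other blocks and discard Bob's answers to them. This defines a measurement with outcomes in $\{\pm1\}^y$ that never returns $x_y$.

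(a) In Lemma~\ref{sauer}, each $K_x$ contains the support of the message for $x$. Thus $2^{nN}\le d|\mathcal I|$, that is, $q\ge NL$. For the upper bound, apply Eq.~\eqref{covering} in dimension $nN$ to a product of $N$ Hamming balls of radius $m-1$. Bob decodes each block as in Theorem~\ref{main}.

(b) Suppose that Alice sends $c$ classical bits. Let $\sigma$ be Bob's part of the shared state, and let $D<\infty$ be its rank. Let $\sigma_{x,a}\ge0$ be his unnormalized state when the input is $x$ and the message is $a$. Alice's local operation does not change his reduced state, so $\sum_a\sigma_{x,a}=\sigma$. It follows that
\begin{equation}\label{ranklow}
\sum_a\rank\sigma_{x,a}\ge D\qquad\text{for every }x.
\end{equation}
All these states are supported inside the support of $\sigma$. We compress Bob's POVMs to that $D$-dimensional space.

Fix $a$, and consider the POVMs that Bob uses after receiving $a$. Zero error forces the support of $\sigma_{x,a}$ into the corresponding space $K_x$. Lemma~\ref{sauer} gives
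\begin{equation}\label{rankup}
\sum_x\rank\sigma_{x,a}\le D|\mathcal I|\qquad\text{for every }a.
\end{equation}
Sum Eq.~\eqref{ranklow} over $x$ and Eq.~\eqref{rankup} over $a$. This yields $2^{nN}D\le2^cD|\mathcal I|$, so $c\ge NL$.

Finally, a message of $q$ qubits can be teleported with $2q$ classical bits and $q$ additional Bell pairs. Hence $2q\ge NL$. \qed

\section{Detailed proof of Theorem \ref{error}}\label{app:error}

(a) Alice sends the sign $b$ of $\sum_ix_i$, with ties resolved as $+1$. Bob outputs the constant string $-b$. For a given value of $b$, an error requires both that $x_i=-b$ for all $i\in y$ and that $b\sum_{i\notin y}x_i\ge m$. These two events are independent. The first has probability $2^{-m}$. By Hoeffding's inequality, the second has probability at most $e^{-m^2/(2n)}$. The total error is thus at most
\begin{equation}
2^{1-m}e^{-m^2/(2n)}\le2^{1-m-m^2/(2n)}\le2^{-m-t}.
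\end{equation}
An empty message does not suffice, so both complexities equal one.

(b) Increasing $\alpha$ if necessary, assume that $\alpha\ge1/4$. Put
\begin{equation}
\beta=\frac{\alpha+1/2}2,\qquad u=\alpha n,\qquad v=\min\Big\{\frac t{32\log n},\ (\beta-\alpha)n\Big\}.
\end{equation}
Then $m\le u$, $9m^2/t\le n/4\le u$ and $u+v\le\beta n$. If $v\ge4$, Lemma~\ref{combined} gives $\QCC\in\Omega(v)$. If $v<4$, the same conclusion follows from $\QCC\ge1$. Hence $\QCC\in\Omega(\min\{n,t/\log n\})$. Lemma~\ref{rac} gives $\QCC\ge n/(17m^2)$. Averaging the two bounds proves the claim. \qed

\section{Detailed proof of Theorem \ref{tight}}\label{app:tight}

Throughout, $n$ is sufficiently large. The upper bounds use Lemma~\ref{trunc}, whose cost is at most $\lceil k\log(en/k)\rceil$ by Eq.~\eqref{binom}. Alice can always send $x$ itself at cost $n$, and she does so whenever the chosen $k$ exceeds $n$.

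(a) Take $k=\lceil\max\{t,2e(1+\lambda)\}\rceil$. The error is at most $2^{-m-k}\le\gamma$, and $k\in O(t+\lambda)$.

(b) The hypothesis implies that $t\ge n^\epsilon$ and $t\ge n^\epsilon(1+\lambda)/2$. In particular, $w\to\infty$.

For the lower bound, apply Lemma~\ref{combined} with $\beta=1/4$, $u=9n^{1-\epsilon}$ and $v=w/32$. Its conditions hold because $m\le n^{1-\epsilon}$ and $m^2/t\le n^{1-\epsilon}$. We have
\begin{equation}
\log\frac n{u+v}\ge\min\Big\{\log\frac{n^\epsilon}{18},\ \log\frac{16n}w\Big\}\in\Omega\Big(\log\frac{2n}w\Big).
\end{equation}
Also $t\ge w\log n\ge w\log(2n/w)$. Hence $\QCC\in\Omega(w\log(2n/w))$.

For the upper bound, take $k=\lceil2t/(\epsilon\log n)\rceil$. Then
\begin{equation}
\frac k{e(1+\lambda)}\ge\frac{n^\epsilon}{e\epsilon\log n}\ge n^{\epsilon/2},
\end{equation}
so the error is at most $2^{-m}n^{-\epsilon k/2}\le\gamma$. If $k\le n$, then $w\le k$ and $k\in O(w)$, so the cost is $O(w\log(2n/w))$. If $k>n$, then $w\in\Omega(n)$, and sending $x$ meets the bound.

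(c) Here $t=m\log\frac{n+1}2$, so $\frac12m\log n\le t\le m\log n$.

For the lower bound, fix $0<\delta\le1/64$ such that $\beta=(1+\delta)\alpha<1/2$. Lemma~\ref{combined} applies with $u=m$ and $v=\delta m$. Since $n/(u+v)>2>1+\delta$, we have $\log\frac n{u+v}\ge\frac12\log\frac nm$. Hence $\QCC\in\Omega(m\log(n/m))$.

For the upper bound, put $\xi=\min\{1/3,3\epsilon\}$ and $k=\lceil2m/\xi\rceil$. We have
\begin{equation}
\frac m{1+\lambda}\ge\frac12\min\Big\{m,\frac{m^3}n\Big\}\ge\frac{n^\xi}2 .
\end{equation}
Thus $k/(e(1+\lambda))\ge n^{\xi/2}$, and the error is at most $2^{-m}n^{-m}\le\gamma$. If $k\le n$, the cost is $O(m\log(n/m))$. If $k>n$, then $m\in\Omega(n)$, and sending $x$ meets the bound.

(d) For the lower bound, fix $0<\kappa'<\min\{\kappa,1/2\}$. Take $\ell=m-1$ and $k=\lfloor\kappa'n\rfloor$. By the first bound of Lemma~\ref{residual}, we may take $\eta=2^mm^{-\kappa n}$. Since $m\to\infty$,
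\begin{equation}
\eta\,(3m)^{k-\ell}\le6^nm^{-(\kappa-\kappa')n}\to0 .
\end{equation}
Lemma~\ref{reduce}, Eq.~\eqref{binom} and $m\in o(n)$ give $q\ge(h(\kappa')-o(1))n$. Now let $\kappa'$ increase to $\min\{\kappa,1/2\}$.

The upper bound is trivial for $\kappa\ge1/2$. Otherwise, fix $\kappa<\kappa''<1/2$ and take $k=\lceil\kappa''n\rceil$. By the second bound of Lemma~\ref{trunc}, the error is at most $2^nm^{-2\kappa''n}$. This is at most $\gamma$ once $m^{2(\kappa''-\kappa)}\ge2$. The cost is $(h(\kappa'')+o(1))n$. Now let $\kappa''$ decrease to $\kappa$. \qed

\section{Detailed proof of Corollary \ref{cubic}}\label{app:cubic}

We first show that
\begin{equation}\label{classical}
\CCC\in O(t^2\lambda+\log n).
\end{equation}
If $t\ge m/4$, then $t^2\lambda\ge n/16$, and Alice sends $x$. Otherwise, cover the cube by Hamming balls of radius $r=\lfloor(1/2-t/m)n\rfloor$. Alice names the center $x'$ of a ball containing $x$, and Bob outputs $-x'_y$. He errs only if $x$ and $x'$ differ everywhere on $y$. This has probability at most
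\begin{equation}
(r/n)^m\le2^{-m}(1-2t/m)^m\le2^{-m-t}.
\end{equation}
By Eqs.~\eqref{binom} and \eqref{covering} and the inequality $1-h(1/2-\delta)\le4\delta^2$, the cost is at most $4n(t/m+1/n)^2+O(\log n)$. This proves Eq.~\eqref{classical}.

Now apply Theorem~\ref{error}(b). If the minimum there equals $n$, then $\CCC\le n\in O(\QCC)$. Otherwise $t\in O(\QCC\log n)$ and $\lambda\in O(\QCC)$. Equation~\eqref{classical} then gives $\CCC\in O\big((\QCC)^3\log^2n\big)$.

For $m=\lceil n^{1/3}\rceil$ and $\gamma=(n+1)^{-m}$, the quantum bound is Theorem~\ref{tight}(a). A linear classical lower bound at this error appears in Ref.~\cite{liu}. We include a short argument that also gives the leading constant. Fix all the randomness of a classical protocol without increasing its error. Any $x$ on which some question is answered wrongly has conditional error at least $1/\binom nm$. The fraction of such strings is therefore at most $\gamma\binom nm\le1/m!\le1/2$. By Lemma~\ref{sauer} with $d=1$, each message serves at most $B(n,m-1)$ of the remaining strings. Hence $\CCC\ge L-1=(1-o(1))n$. \qed

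\end{document}
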